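# Feasible rounding with almost quadratic margins for smooth convex mixed-integer problems with few constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The feasible rounding approach of Neumann, Stein and Sudermann-Merx tightens the constraints of a mixed-integer problem by a margin proportional to the mesh size $h$, and its error bound is linear in $h$. For bounded convex problems with Lipschitz gradients in the discrete variables, we lower the margin to $O(h^{2-\delta})$ for any $\delta>0$, with constants polynomial in the number of discrete variables. If some mixed-integer point has this margin, we compute an exactly feasible point which is, up to $O(h^{2-\delta})$, as good as every such point. Under a global error bound or Slater's condition, its deviation from the true optimal value is $O(h^{2-\delta})$ on average over mesh-sized shifts of the right-hand side.

For fixed $\delta$ and a fixed number of functional constraints, the running time is polynomial in the number of variables. It is polynomial in $\log(1/h)$ if the discrete variables have no box constraints, and pseudo-polynomial otherwise. Unless P = NP, polynomial time permits neither a margin of order $h^2$ nor a superlinear error bound for every right-hand side, with constants polynomial in the dimension.

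**Keywords** Rounding · granularity · inner parallel set · global error bound · lattice reduction

**Mathematics Subject Classification** 90C11 · 90C25 · 90C31 · 90C60

## 1 Introduction

We study the accuracy with which feasible points can be computed for problems

$$
MIP_h:\quad \min_{(x,y)\in\mathbb R^n\times h\mathbb Z^m} f(x,y)\quad\text{s.t.}\quad g_i(x,y)\le 0,\ i\in I,\quad (x,y)\in X\times Y .
$$

Here $h>0$ is a rational mesh size, $I=\{1,\dots,p\}$, $X$ is a rational polytope, and $Y$ is a box with bounds in $h\mathbb Z\cup\{\pm\infty\}$. The inequalities describing $X$ and $Y$ are not counted in $p$, and $n=0$ is allowed. We write $M_h$ and $v_h$ for the feasible set and the optimal value, and $\widehat M$ and $\widehat v$ for those of the continuous relaxation. We put $g_0:=f$, $I_0:=\{0\}\cup I$ and $q:=p+1$. The symbol $\|\cdot\|$ denotes the $\ell_2$-norm, and $e$ the all ones vector.

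The following assumption is in force throughout.

**Assumption 1.1** The functions $g_i:\mathbb R^n\times\mathbb R^m\to\mathbb R$, $i\in I_0$, are convex, and differentiable with respect to $y$. Positive rationals $L_i$, $\beta$, $\Omega$ are given such that

$$
\|\nabla_y g_i(x,y)\|\le L_i,\qquad \|(x,y)\|\le\Omega,\qquad |f(x,y)|\le\Omega\qquad\text{on }\widehat M,
$$

$$
\|\nabla_y g_i(x,y)-\nabla_y g_i(x,y')\|\le\beta L_i\|y-y'\|\qquad\text{for }x\in X,\ y,y'\in\mathbb R^m .
$$

The functions and their $y$-gradients can be evaluated to any prescribed precision in polynomial time.

For example, rational convex quadratic data with bounded $\widehat M$ satisfy this assumption. The *input length* comprises $n$, $m$, $p$ and the binary encoding of all data, including $h$ and the above constants.

For $\tau\ge0$ let $MIP_h(\tau)$ be the problem with the tightened constraints $g_i+\tau L_i\le0$, $i\in I$. We define $M_h(\tau)$, $v_h(\tau)$, $\widehat M(\tau)$ and $\widehat v(\tau)$ accordingly. A method has *margin* $\varepsilon$ if it finds a point of $M_h$ whenever $M_h(\varepsilon)\neq\emptyset$.

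Building on Stein [24, 25], Neumann, Stein and Sudermann-Merx [15] tighten each constraint by $h/2$ times a Lipschitz constant, solve continuous problems, and round componentwise. Their main result [15, Th. 3.3] bounds the objective value $\check v_h$ of the resulting point by

$$
0\le\check v_h-v_h\le L^f\big(\gamma\|L^g_\infty\|_\infty+\kappa'\big)\frac h2. \tag{1.1}
$$

Here $L^f$ and $L^g_\infty$ are Lipschitz constants, $\gamma$ is a Hoffman constant, and $\kappa'$ compares two norms. For their method FRA-ROR another term of order $h$ is added [15, Th. 3.7]. The later articles [16, 17, 18] refine the construction and the bounds, which remain of first order in $h$.

We replace $h/2$ by

$$
\varepsilon=\kappa\,h\,(\beta h)^{1-\delta},
$$

where $\beta h\le1$, $\delta\in(0,1]$ is arbitrary, and $\kappa$ is polynomial in $m$, $p$ and $1/\delta$. If $M_h(\varepsilon)\ne\emptyset$, Theorem 3.3 provides a point of $M_h$ with

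$$
\check v_h\le v_h(\varepsilon)+2L_0\varepsilon .
$$

Under a global error bound and for $\varepsilon\le\sqrt m\,h$, Theorem 3.5 bounds the mean of the true error $\check v_h(\tau)-v_h(\tau)$ over $\tau\in[0,\sqrt m\,h]$ by

$$
3\Big(L^f\gamma\max_{i\in I}L_i+L_0\Big)\varepsilon . \tag{1.2}
$$

For $Y=\mathbb R^m$ the factor $\kappa$ is linear in $m$, and the running time is $(2q/\delta)^{O(q/\delta)}$ times a polynomial in the input length. For general boxes and fixed $p$, $\delta$, the running time is pseudo-polynomial.

Unlike (1.1), these results need convexity and smoothness, they are efficient only for few constraints, and (1.2) concerns a mean. Convexity and smoothness are also the conditions under which [15] solves its subproblems efficiently. Section 4 shows that the other two restrictions cannot be dropped unless P = NP.

Since $v_h-\widehat v$ may be of order $h$, also on average, a superlinear rate cannot come from a comparison with the relaxed value. In particular, it does not follow from proximity theorems [6], from integrality gap estimates [13], or from discrepancy rounding, including the recent algorithmic solution of the Komlós problem [10]. The exact methods of [12, 14, 20] and the approximate integer programming method of [7] have running time bounds at least exponential in $m$. For variable $m$, there are pseudo-polynomial methods for few linear constraints [19] and for objectives depending on few linear forms [8]. Brinkop et al. [5] treat few linear constraints with a violation that is a prescribed fraction of the largest coefficient, by a reduction whose number of integer variables grows as this fraction decreases. Our functions may have Hessians of full rank, and we are not aware of an earlier superlinear bound for them whose constants and running time are both polynomial in $m$.

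We use several known ideas: Lenstra's branching on flat directions [14], Babai's rounding [3], block reduction in the manner of Schnorr [23], barycentric spanners [2], and the conformal decomposition argument of [6]. Our local norms resemble those of Dikin ellipsoids and the lattice embedding in [1]. The new ingredient is a determinant estimate along nested sections of the feasible set. It bounds the branching depth by $O(q/\delta)$, independently of $m$, although the gradients change from node to node.

Section 2 constructs the local norms and proves the determinant estimate. Section 3 presents two rounding methods and their error bounds. Section 4 contains the lower bounds, and Section 5 closes with open questions.

## 2 The main construction

Let $N:=1/(\beta h)\ge1$ and fix a target value $t$. We substitute $y=hz$ and put

$$
\varphi_0(x,z):=\frac{f(x,hz)-t}{\beta L_0h^2},\qquad \varphi_i(x,z):=\frac{g_i(x,hz)}{\beta L_ih^2},\quad i\in I,
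$$

$$
Z:=h^{-1}Y,\qquad C:=\{\xi=(x,z)\in X\times Z\mid \varphi_i(\xi)\le0,\ i\in I_0\}.
$$

The gradients $a_i:=\nabla_z\varphi_i$ are 1-Lipschitz in $z$ and satisfy $\|a_i\|\le N$ on the compact convex set $C$. For an integer $R\ge1$, to be chosen later, let

$$
S:=(60q^2R)^2,\qquad \rho:=10qR=\frac{\sqrt S}{6q}.
$$

We call $\xi^*=(x^*,z^*)\in C$ *deep* if $z^*\in\mathbb Z^m$ and $\varphi_i(\xi^*)\le-S$ for all $i\in I_0$. Our task is to find a mixed-integer point of $C$, provided that an unknown deep point $\xi^*$ exists.

Both methods below search a tree of intersections of $C$ with rational affine subspaces. We only need to analyze one path

$$
C=C_0\supseteq C_1\supseteq C_2\supseteq\dots\ni\xi^* .
$$

On this path $\xi^*$ is a Slater point for the functions $\varphi_i$. Hence the ellipsoid method [9, Ch. 4], applied to an exact penalty function for slightly tightened constraints, minimizes any linear function or any $\varphi_i$ over $C_k$ to a prescribed accuracy in polynomial time and returns a rational point of $C_k$.

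A node is abandoned if its computations fail or exceed the time bound valid on this path. A candidate is accepted only if it lies in $X\times(Z\cap\mathbb Z^m)$ and all $\varphi_i$, evaluated with error at most $1/2$, are at most $-1/2$. Thus every accepted point lies in $C$, and every candidate in $X\times(Z\cap\mathbb Z^m)$ with all $\varphi_i\le-1$ is accepted.

Let $\sigma_{ik}:=\max_{C_k}(-\varphi_i)\ge S$ denote the largest slack on $C_k$. It controls the variation of the gradient, without any strong convexity.

**Lemma 2.1** *All $\xi,\xi'\in C_k$ satisfy $\|a_i(\xi)-a_i(\xi')\|^2\le8\sigma_{ik}$.*

*Proof* Let $\bar\xi$ be the midpoint of $\xi$ and $\xi'$. Subtracting from $\varphi_i$ a supporting affine function at $\bar\xi$ gives a function $\psi\ge0$ with $z$-gradient $a_i-a_i(\bar\xi)$. The usual estimate for a gradient step in $z$ yields $0\le\psi-\frac12\|a_i-a_i(\bar\xi)\|^2$ on $X\times\mathbb R^m$. Therefore

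$$
\|a_i(\xi)-a_i(\xi')\|^2\le4\big(\psi(\xi)+\psi(\xi')\big)=4\big(\varphi_i(\xi)+\varphi_i(\xi')-2\varphi_i(\bar\xi)\big)\le8\sigma_{ik}.\qquad\square
$$

We now attach a center and a norm to $C_k$. For each $i\in I_0$ compute a point $\xi^{ik}\in C_k$ and an integer $\tilde s_{ik}$ with $-\varphi_i(\xi^{ik})\ge\tilde s_{ik}\ge\sigma_{ik}/2$. Starting from $s_{i,-1}:=NS$, put

$$
s_{ik}:=\min\{s_{i,k-1},2\tilde s_{ik}\},\qquad \pi_k:=\prod_{i\in I_0}\frac{s_{ik}}S .
$$

Induction gives $s_{ik}\ge\min\{NS,\sigma_{ik}\}\ge S$, so that $1\le\pi_k\le\pi_{k-1}\le\pi_{-1}=N^q$.

A *center* $\xi^k=(x^k,z^k)$ is a convex combination of points of $C_k$ in which every $\xi^{ik}$ has weight at least $1/(2q)$. It satisfies

$$
\varphi_i(\xi^k)\le-\frac{s_{ik}}{4q},\qquad i\in I_0. \tag{2.1}
$$

Choose $b_{ik}\in\frac1{4qm}\mathbb Z^m$ with $\|b_{ik}-\rho\,a_i(\xi^k)/s_{ik}\|\le1/(4q)$, and let $B_k$ be the matrix with rows $b_{ik}^\top$. Its spectral norm is at most $N$. The *local norm* is given by

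$$
|u|_k^2:=\|u\|^2+\|B_ku\|^2 .
$$

For a lattice $\Lambda$, let $\det_k\Lambda$ be the volume of a fundamental cell in $\operatorname{span}\Lambda$ with respect to this norm. We put $\det_k\{0\}:=1$ and $B_{-1}:=0$.

Part a) of the next result is an inner parallel set property, with an ellipsoid in place of the cube used in [15]. Part b) is the announced determinant estimate.

**Lemma 2.2**

*a) If $|u|_k\le R$, then $\varphi_i(x^k,z^k+u)\le-2$ for all $i\in I_0$.*

*b) For $k\ge-1$ and $\lambda_i:=s_{ik}/s_{i,k+1}\ge1$ we have*

$$
\|b_{i,k+1}/\lambda_i-b_{ik}\|\le1/q,\qquad i\in I_0, \tag{2.2}
$$

*and every lattice $\Lambda\subseteq\mathbb Z^m$ satisfies*

$$
\pi_{k+1}\det\nolimits_{k+1}\Lambda\le2\,\pi_k\det\nolimits_k\Lambda . \tag{2.3}
$$

*Proof* a) We have

$$
a_i(\xi^k)^\top u\le\frac{s_{ik}}\rho\Big(|b_{ik}^\top u|+\frac{\|u\|}{4q}\Big)\le\frac{5Rs_{ik}}{4\rho}=\frac{s_{ik}}{8q}
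$$

and $\|u\|^2/2\le R^2/2\le s_{ik}/(16q)$. With (2.1) and the Lipschitz continuity of $a_i$ this gives $\varphi_i(x^k,z^k+u)\le-s_{ik}/(16q)\le-2$.

b) For $k=-1$ the left-hand side of (2.2) is at most $\rho/S+1/(4q)\le1/q$. For $k\ge0$ it is at most

$$
\frac{\rho}{s_{ik}}\|a_i(\xi^{k+1})-a_i(\xi^k)\|+\frac1{2q}.
$$

If $s_{ik}\ge\sigma_{ik}$, Lemma 2.1 bounds the first term by $\rho\sqrt{8/S}\le1/(2q)$. Otherwise $s_{ik}=NS$, and this term is at most $2\rho/S\le1/(2q)$. This proves (2.2).

Now pass from $B_k$ to $B_{k+1}$ one row at a time. Use $\ell_2$-orthonormal coordinates on $\operatorname{span}\Lambda$, with the rows projected to this space. Let $H$ be the matrix of the quadratic form made up of $\|u\|^2$ and the contributions of all rows except the current one, $b$. As a function of $b$, the lattice determinant is proportional to $(1+\theta^2)^{1/2}$ with $\theta=\|H^{-1/2}b\|$.

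All eigenvalues of $H$ are at least one, so $\theta$ is 1-Lipschitz in $b$. Moreover, $\frac12\ln(1+\theta^2)$ is $\frac12$-Lipschitz in $\theta$. Moving $b$ from $b_{ik}$ to $b_{i,k+1}/\lambda_i$ therefore multiplies the determinant by at most $\exp(1/(2q))$. Scaling $b$ by $\lambda_i$ multiplies it by at most $\lambda_i$. The product of all these factors is $\exp(1/2)\,\pi_k/\pi_{k+1}$, which gives (2.3). $\square$

We shall use the following facts on a lattice $\Lambda$ of rank $d$ whose span carries a Euclidean norm $|\cdot|$. We write $|w|^*:=\max\{w^\top u\mid u\in\operatorname{span}\Lambda,\ |u|\le1\}$.

- **(L1)** Let $\Lambda\subseteq\mathbb Z^m$ and $|\cdot|\ge\|\cdot\|$. Then $\det\Lambda\ge1$, since $\ell_2$-Gram determinants are positive integers. If $w\in\mathbb Z^m$ is not orthogonal to $\Lambda$, then $\det(\Lambda\cap w^\perp)\le|w|^*\det\Lambda$, since consecutive lattice layers have distance at least $1/|w|^*$. In particular, intersecting $\Lambda$ with a coordinate subspace does not increase its determinant.
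- **(L2)** For $d\ge1$, some nonzero vector of $\Lambda$ has length at most $\sqrt d\,(\det\Lambda)^{1/d}$ (Minkowski).
- **(L3)** For $d\ge1$, the covering radius of $\Lambda$ times the length of a shortest nonzero vector of its dual lattice is at most $d/2$ [4].
- **(L4)** For rational data, shortest and closest vectors can be computed in time $d^{O(d)}$ times a polynomial [12].

A lattice is *saturated* if it is the intersection of $\mathbb Z^m$ with a linear subspace. Every integer-valued linear form on such a lattice is represented by some $w\in\mathbb Z^m$. The next lemma shows that a lattice of small determinant is fine in all but a few directions.

**Lemma 2.3** *Let $\Lambda$ be saturated of rank $d$ with $\det_k\Lambda\le\Phi$, let $r\ge2$ be an integer, and put $r':=\min\{r,d\}$. In time $r^{O(r)}$ times a polynomial one can compute $W\in\mathbb Z^{r'\times m}$ with $W\Lambda=\mathbb Z^{r'}$, and a basis of $\Gamma:=\Lambda\cap\ker W$ whose Gram–Schmidt vectors with respect to $|\cdot|_k$ have length at most $\sqrt{r+1}\,\Phi^{1/(r+1)}$.*

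*Proof* Setting one coordinate after another to zero yields saturated lattices $\Lambda^1\subset\dots\subset\Lambda^d=\Lambda$ with $\operatorname{rank}\Lambda^j=j$. By (L1), all have determinant at most $\Phi$.

Put $\Gamma^0:=\{0\}$. For $j=1,\dots,d-r'$, suppose that $\Gamma^{j-1}\subseteq\Lambda^{j-1+r}$ is saturated of rank $j-1$. Project $\Lambda^{j+r}$ along $\operatorname{span}\Gamma^{j-1}$, orthogonally with respect to $|\cdot|_k$. The image has rank $r+1$ and determinant $\det_k\Lambda^{j+r}/\det_k\Gamma^{j-1}\le\Phi$. By (L2), its shortest nonzero vector obeys the asserted bound.

Compute this vector by (L4), lift it to $u_j\in\Lambda^{j+r}$, size-reduce $u_j$ against $u_1,\dots,u_{j-1}$, and put $\Gamma^j:=\Gamma^{j-1}+\mathbb Zu_j$. Since a shortest vector is primitive, $\Gamma^j$ is saturated. Size reduction gives $\|u_j\|\le|u_j|_k\le\sqrt{m(r+1)}\,\Phi$, so encoding lengths remain polynomial. Finally take $\Gamma:=\Gamma^{d-r'}$ and compute $W$ from a Hermite normal form. $\square$

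## 3 Error bounds

We first show how to find a mixed-integer point of $C$, without and with box constraints. Afterwards we derive the bounds on the objective value.

### 3.1 A margin for FRA-BR

Let $Y=\mathbb R^m$ and let $r\ge2$ be an integer. A node of depth $k$ is given by equations $w_l^\top z=\zeta_l$, $l=1,\dots,k$, with integer data. They define $C_k$ and the lattice $\Lambda_k:=\{u\in\mathbb Z^m\mid w_l^\top u=0,\ l\le k\}$.

**FRA-BR (feasible rounding approach by branch-round).** At every node of depth $k<r$ proceed as follows.

1. Compute a center $\xi^k$ and the local norm. Apply Lemma 2.3 to $\Lambda_k$ to obtain $W$ and $\Gamma$.
2. Compute $\chi^j=(\tilde x^j,\tilde z^j)\in C_k$, $j=1,\dots,r'$, such that the matrix $T$ with columns $W(\tilde z^j-z^k)$ is nonsingular and
$$
\|T^{-1}W(z-z^k)\|_\infty\le2\qquad\text{for all }(x,z)\in C_k. \tag{3.1}
$$
If $r'>0$, find $\omega\in\mathbb Z^{r'}\setminus\{0\}$ minimizing $\|T^\top\omega\|$.
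3. *(Round.)* If $r'=0$ or $\|T^\top\omega\|\ge2r^2$, find $\zeta\in\mathbb Z^{r'}$ such that $\alpha:=T^{-1}(\zeta-Wz^k)$ is closest to $e/(4r)$. Put
$$
(x',z'):=\xi^k+\sum_j\alpha_j(\chi^j-\xi^k).
$$
Find an integer solution $\bar z$ of the node equations with $W\bar z=\zeta$. Round $z'$ to $\check z\in\bar z+\Gamma$ by the nearest plane method [3], and propose $(x',\check z)$.
4. *(Branch.)* Otherwise put $w_{k+1}:=W^\top\omega$, and create a child for each integer $\zeta_{k+1}$ within distance $4r^{5/2}$ of $w_{k+1}^\top z^k$.

**Proposition 3.1** *Let $Y=\mathbb R^m$ and $R\ge16r^{5/2}\sqrt m\,N^{q/r}$. If a deep point exists, FRA-BR finds a mixed-integer point of $C$. Its running time is $r^{O(r)}$ times a polynomial in the input length and the encoding lengths of $t$ and $R$.*

*Proof* Suppose that the method branches at a node with $\xi^*\in C_k$. By (3.1),

$$
|w_{k+1}^\top(z-z^k)|\le2\sqrt r\,\|T^\top\omega\|\le4r^{5/2}\qquad\text{on }C_k ,
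$$

so one child contains $\xi^*$. Since $W\Lambda_k=\mathbb Z^{r'}$, the vector $w_{k+1}$ is not orthogonal to $\Lambda_k$. By Lemma 2.2a) and $Y=\mathbb R^m$, the set $C_k$ contains $(x^k,z^k+u)$ for all $u\in\operatorname{span}\Lambda_k$ with $|u|_k\le R$. Hence $|w_{k+1}|_k^*\le4r^{5/2}/R$ on this span.

Consider $\Psi_k:=\pi_k\det_k\Lambda_k\ge1$. From (2.3) and (L1) we obtain

$$
\Psi_0\le2N^q,\qquad \Psi_{k+1}\le2\pi_k\det\nolimits_k\Lambda_{k+1}\le\frac{8r^{5/2}}R\Psi_k\le\tfrac12N^{-q/r}\,\Psi_k .
$$

After $r$ branchings we would have $\Psi_r\le2^{1-r}<1$. Thus the path containing $\xi^*$ reaches Step 3 at some depth $k<r$. Along this path Lemma 2.3 applies with $\Phi=2N^q$.

In Step 3, (L3) shows that $T^{-1}\mathbb Z^{r'}$ has covering radius at most $1/(4r)$. Hence $0\le\alpha_j\le1/(2r)$ for all $j$, and $(x',z')=\frac12(\xi^k+\chi)$ with some $\chi\in C_k$. Moreover $Wz'=\zeta$. The point $\bar z$ exists because $z^*$ solves the node equations and $W\Lambda_k=\mathbb Z^{r'}$. It satisfies $z'-\bar z\in\operatorname{span}\Gamma$. The nearest plane method leaves a coefficient of modulus at most $1/2$ on each Gram–Schmidt vector, so

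$$
|\check z-z'|_k\le\tfrac12\sqrt{m(r+1)}\,(2N^q)^{1/(r+1)}\le R/2 .
$$

The candidate $(x',\check z)$ is the midpoint of $\chi$ and $(x^k,z^k+2(\check z-z'))$. By Lemma 2.2a) and convexity, all $\varphi_i$ are at most $-1$ there, and it is accepted.

It remains to bound the effort. The tree has $r^{O(r)}$ nodes, and the lattice problems in Steps 2 and 3 have rank at most $r$.

For (3.1) we use the exchange procedure of [2, 14]. Choose $u^j\in\Lambda_k$ such that $Wu^j$ is the $j$-th unit vector. Start with $\chi^j=(x^k,z^k+\theta u^j)$, where $\theta>0$ has polynomial encoding length and $|\theta u^j|_k\le R$. Maximize and minimize each component of $T^{-1}W(z-z^k)$ over $C_k$ with accuracy $1/2$. If a point is found whose $j$-th component exceeds $3/2$ in modulus, it replaces $\chi^j$. Otherwise (3.1) holds. Each exchange multiplies $|\det T|$ by more than $3/2$. As $|\det T|\ge\theta^{r'}$ and $\|z\|\le\Omega/h$ on $C$, polynomially many exchanges and a fixed polynomial precision suffice.

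Finally, the $\ell_2$-projection of $w_{k+1}$ to $\operatorname{span}\Lambda_k$ has length at most $2N|w_{k+1}|_k^*\le2N$. Subtracting integer multiples of $w_1,\dots,w_k$ does not change the children and achieves $\|w_{k+1}\|\le2N+\sum_{l\le k}\|w_l\|$. With this normalization $\|w_k\|\le2^kN$, so the encoding length of the node data is bounded by a fixed polynomial in $r$ and the stated quantities. $\square$

### 3.2 A margin for FRA-ER

Counting box constraints among the $g_i$ would make $q$ as large as $2m$. We avoid this by enumeration and dynamic programming.

Let $U:=\lceil\Omega/h\rceil$ and replace $Z$ by $Z\cap[-U,U]^m$, which leaves $C$ unchanged. For an integer $r\ge2$ put

$$
Q:=\lceil4N^{q/(2r)}\rceil,\qquad R:=\lceil19m^{5/2}Q^2\rceil. \tag{3.2}
$$

We describe the method along the path belonging to $\xi^*$. The quantities which it has to guess are enumerated. Initially $F_{-1}:=\{1,\dots,m\}$ and $\Lambda_{-1}:=\mathbb Z^m$.

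**FRA-ER (feasible rounding approach by enumerate-round).** For $k=0,\dots,4r$ proceed as follows.

1. Compute $2m$ points which maximize and minimize the coordinates $z_j$ over $C_k$ up to error one. Form the center $\xi^k$ with weight $1/(4m)$ on each of them and weight $1/(2q)$ on each $\xi^{ik}$. Compute the local norm.
2. *(Round.)* Find $\check z\in Z\cap\mathbb Z^m$ minimizing $|\check z-z^k|_k$, and propose $(x^k,\check z)$.
3. Let $F_k$ consist of those $j\in F_{k-1}$ for which $z^k_j$ has distance at least $2mQ$ from both of its bounds. Let $P_k$ be the projection which sets the coordinates outside $F_k$ to zero, and put $\Lambda_k':=\Lambda_{k-1}\cap P_k\mathbb R^m$.
4. Guess $w_k\in\mathbb Z^m$ with $0<|w_k|_k^*\le1/Q$ on $\operatorname{span}\Lambda'_k$. If no such vector exists, the correct guess is $w_k=0$. Put $\Lambda_k:=\Lambda_k'\cap w_k^\perp$.
5. Guess $w_l^\top P_kz^*$, $l=0,\dots,k$, and $B_k(z^*-P_kz^*)$. Define $C_{k+1}$ by adding to $C_k$ the equations
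$$
w_l^\top P_kz=w_l^\top P_kz^*\quad(l\le k),\qquad B_k(z-P_kz)=B_k(z^*-P_kz^*). \tag{3.3}
$$

Note that $\Lambda_k=\{u\in\mathbb Z^m\mid u=P_ku,\ w_l^\top u=0,\ l\le k\}$.

**Proposition 3.2** *Let $Y$ be arbitrary and let $R$ be given by (3.2). If a deep point exists, FRA-ER finds a mixed-integer point of $C$. For fixed $q$ and $r$, its running time is polynomial in $N$, $U$, the input length and the encoding length of $t$.*

*Proof* *Running time.* If a nonzero $w_k$ as in Step 4 exists, we may take $w_k=P_kw_k$. By duality,

$$
w_k=P_k\Big(\omega+B_k^\top\alpha+\sum_{l<k}\mu_lw_l\Big)\qquad\text{with}\qquad\|\omega\|^2+\|\alpha\|^2\le Q^{-2}.
$$

After subtracting integer multiples of the $P_kw_l$, we have $\mu_l\in[0,1]$. Induction then gives $\|w_k\|\le2^kN$. Since $\|\omega\|\le1/4$, the vector $w_k$ is recovered by dropping $\omega$, replacing $(\alpha,\mu)\in[-1,1]^{q+k}$ by a nearest point of a grid of width $1/(5(q+k)2^kN)$, and rounding componentwise. So polynomially many candidates suffice in Step 4.

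The numbers guessed in Step 5 are multiples of $1/(4qm)$ of modulus at most $2^kNmU$. In Step 2 the squared objective is a separable function plus a function of $B_kz$. It is minimized by dynamic programming over the partial sums of $B_kz$, which take polynomially many values. As the depth is fixed, the total effort is polynomial.

*Existence of a stable step.* Put $\Psi_k:=\pi_k^2\det_k\Lambda_k\ge1$. By (2.3) and (L1),

$$
\Psi_0\le2N^{2q},\qquad \Psi_{k+1}\le2\cdot\frac{\pi_{k+1}}{\pi_k}\cdot\frac{\det_{k+1}\Lambda_{k+1}}{\det_{k+1}\Lambda_k}\cdot\Psi_k,
$$

and both fractions are at most one. If for every $k=0,\dots,4r-1$ one of them were at most $1/Q$, we would obtain $\Psi_{4r}\le2N^{2q}(2/Q)^{4r}<1$. Hence some $k<4r$ satisfies

$$
\pi_k<Q\,\pi_{k+1},\qquad \det\nolimits_{k+1}\Lambda_k<Q\det\nolimits_{k+1}\Lambda_{k+1}. \tag{3.4}
$$

By (L1), the second inequality forces $w_{k+1}=0$. Thus $\Lambda_{k+1}=\Lambda_k\cap P_{k+1}\mathbb R^m$, and all nonzero dual vectors of this saturated lattice are longer than $1/Q$. By (L3), its covering radius with respect to $|\cdot|_{k+1}$ is at most $mQ/2$.

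We shall exhibit $z\in Z\cap\mathbb Z^m$ with $|z-z^{k+1}|_{k+1}\le R$. By Lemma 2.2a), the candidate of round $k+1$ is then accepted. Write $z^*-z^{k+1}=\eta'+\eta''$ with $\eta':=P_k(z^*-z^{k+1})$. From (3.3) we have $\eta'\in\operatorname{span}\Lambda_k$ and $B_k\eta''=0$.

*The coordinates outside $F_k$.* Suppose that $j$ was removed in round $l\le k$. The slack of a bound at the center $\xi^l$ is at least $(\sigma-1)/(4m)$, where $\sigma$ is its largest slack on $C_l$. So $z_j$ varies by at most $8m^2Q+1\le9m^2Q$ on $C_l$, and $\|\eta''\|\le9m^{5/2}Q$. By (3.4), all $\lambda_i$ in (2.2) are less than $Q$. Together with $B_k\eta''=0$ this gives $|b_{i,k+1}^\top\eta''|\le Q\|\eta''\|/q$. Therefore

$$
|\eta''|_{k+1}\le2Q\|\eta''\|\le18m^{5/2}Q^2. \tag{3.5}
$$

*The coordinates in $F_k$.* Let $P:=P_k-P_{k+1}$ and $\bar\Lambda:=P\Lambda_k\subseteq\mathbb Z^m$. Equip $\operatorname{span}\bar\Lambda$ with the Euclidean quotient norm

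$$
|\bar u|:=\min\{|u|_{k+1}\mid u\in\operatorname{span}\Lambda_k,\ Pu=\bar u\}\ \ge\ \|\bar u\| .
$$

The kernel of $P$ on $\Lambda_k$ is $\Lambda_{k+1}$, so (3.4) gives $\det\bar\Lambda<Q$ in this norm.

A nonzero vector of minimal support in $\operatorname{span}\bar\Lambda$ spans the intersection of this space with a coordinate subspace. By (L1), the generator of $\bar\Lambda$ on this rational line has length less than $Q$. Every vector of a subspace of $\mathbb R^m$ is a sum of at most $m$ vectors of minimal support whose nonzero entries agree with it in sign [21]. Consequently

$$
P\eta'=\sum_l\alpha_l\bar u_l,\qquad \alpha_l\ge0,\quad\bar u_l\in\bar\Lambda,\quad|\bar u_l|<Q,
$$

with at most $m$ such terms. The vector $\bar u:=\sum_l\lfloor\alpha_l\rfloor\bar u_l\in\bar\Lambda$ lies componentwise between $0$ and $P\eta'$, and $|P\eta'-\bar u|\le mQ$.

Lift $\bar u$ to $u^0\in\Lambda_k$. Then $\eta'-u^0$ has $|\cdot|_{k+1}$-distance at most $mQ$ from $\operatorname{span}\Lambda_{k+1}$. By the bound on the covering radius, some $u\in u^0+\Lambda_{k+1}$ satisfies

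$$
Pu=\bar u,\qquad |\eta'-u|_{k+1}\le2mQ. \tag{3.6}
$$

Put $z:=z^*-u\in\mathbb Z^m$. For $j\notin F_k$ we have $z_j=z_j^*$. For $j\in F_k\setminus F_{k+1}$ the value $z_j$ lies between $z^*_j$ and $z_j^{k+1}$. For $j\in F_{k+1}$, (3.6) gives $|z_j-z_j^{k+1}|\le2mQ$. In each case the bounds of $Z$ are respected. Finally, (3.5), (3.6) and $Q\ge4$ yield

$$
|z-z^{k+1}|_{k+1}\le18m^{5/2}Q^2+2mQ\le R.\qquad\square
$$

### 3.3 Bounds on the objective value

Propositions 3.1 and 3.2, combined with bisection on $t$, give the first main result.

**Theorem 3.3** *Let Assumption 1.1 hold, let $\beta h\le1$, let $\delta\in(0,1]$ be rational, and put $r:=\lceil2q/\delta\rceil$. Define $\varepsilon:=\kappa h(\beta h)^{1-\delta}$ with $\kappa$ as below. If $M_h(\varepsilon)\ne\emptyset$, a deterministic method computes a point of $M_h$ whose objective value satisfies*

$$
v_h\le\check v_h\le v_h(\varepsilon)+2L_0\varepsilon .
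$$

*a) For $Y=\mathbb R^m$ this holds with $\kappa=4\cdot10^6q^4r^5m$, in time $r^{O(r)}$ times a polynomial in the input length.*

*b) For arbitrary $Y$ it holds with $\kappa=10^9q^4m^5$. For fixed $p$ and $\delta$, the time is polynomial in the input length, $1/(\beta h)$ and $\Omega/h$.*

*Proof* In case a) use FRA-BR with an integer $R$ between the lower bound in Proposition 3.1 and twice that bound. In case b) use FRA-ER, where $R\le20m^{5/2}Q^2$ and $Q\le5N^{q/(2r)}$. Since $2q/r\le\delta$, in both cases

$$
S=3600q^4R^2\le\kappa N^\delta=\frac{\varepsilon}{\beta h^2}.
$$

For every $t\ge v_h(\varepsilon)+L_0\varepsilon$, an optimal point of $MIP_h(\varepsilon)$ is therefore deep after scaling, and the method succeeds. A success at any $t$ yields a point of $M_h$ with $f\le t$.

Start with a failing value $t_-<-\Omega$ and a successful value $t_+\ge\Omega+L_0\varepsilon$. Bisect, keeping one failing and one successful endpoint, until $t_+-t_-\le L_0\varepsilon$. Then $\check v_h\le t_+\le t_-+L_0\varepsilon\le v_h(\varepsilon)+2L_0\varepsilon$. $\square$

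Positive $\ell_\infty$-Lipschitz constants as used in [15] are admissible choices of $L_i$. With this choice, the tightening in Theorem 3.3 is $2\kappa(\beta h)^{1-\delta}$ times that in [15]. For fixed $p$ and $\delta<1$, it is smaller as soon as $1/(\beta h)$ exceeds a polynomial in $m$.

**Remark 3.4** For $Y=\mathbb R^m$ and $m\ge2$, the exponent 2 itself is attainable in pseudo-polynomial time. Take $r=\lceil2q(1+\log_mN)\rceil$, so that $N^{2q/r}\le m$. If $r\le m$, the above proof works with $\varepsilon=4\cdot10^6q^4m^7\beta h^2$. If $r>m$, run FRA-BR with $m+1$ in place of $r$ and with $R=1$. Then $\Gamma=\{0\}$ at every node, and each branching lowers the rank, so the same $\varepsilon$ suffices. In both cases the time is $m^{O(r)}=(mN)^{O(q)}$ times a polynomial.

The value $v_h(\varepsilon)$ may exceed $v_h$ by an amount of order $h$. The second main result shows that this is rare, already among shifts of at most one cell diameter $\Delta:=\sqrt m\,h$. Each problem $MIP_h(\tau)$ satisfies Assumption 1.1 with the same constants, a real $\tau$ being accessed through its binary digits. Let $\check v_h(\tau)$ be the value that Theorem 3.3 yields for this problem, and put

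$$
E_h(\tau):=v_h(\tau+\varepsilon)-v_h(\tau)+2L_0\varepsilon .
$$

**Theorem 3.5** *Let Assumption 1.1 hold, let $\beta h\le1$, and let $\varepsilon$ be as in Theorem 3.3a) or b). Suppose that $\varepsilon\le\Delta$, $\widehat M(3\Delta)\ne\emptyset$ and $\widehat v(3\Delta)\le\widehat v+3\Delta G$. Then for every $\tau\in[0,\Delta]$ the method finds a point of $M_h(\tau)$, and*

$$
0\le\check v_h(\tau)-v_h(\tau)\le E_h(\tau),\qquad \frac1\Delta\int_0^\Delta E_h(\tau)\,d\tau\le3(G+L_0)\,\kappa\,\beta^{1-\delta}h^{2-\delta}.
$$

*The following choices of $G$ are admissible.*

*a) $G=L^f\gamma\max_{i\in I}L_i$, if $f$ is $L^f$-Lipschitz on $\widehat M$ and all $(x,y)\in\widehat M$ satisfy, in the same norm, the error bound*

$$
\operatorname{dist}\big((x,y),\widehat M(3\Delta)\big)\le\gamma\max_{i\in I}\big(g_i(x,y)+3\Delta L_i\big)^+ .
$$

*b) $G=(f(\bar x,\bar y)-\widehat v)/\bar\tau$, if $(\bar x,\bar y)\in\widehat M(\bar\tau)$ for some $\bar\tau\ge3\Delta$.*

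*Proof* We begin with the rounding argument of [15]. Round the $y$-part of an optimal point over $\widehat M(3\Delta)$ componentwise to a nearest mesh point. The connecting segment lies in $X\times Y$ and has length at most $\Delta/2$. As long as it stays in $\widehat M$, the gradient bounds give $g_i\le-2\Delta L_i<0$ for $i\in I$, so it never leaves $\widehat M$. Thus $M_h(2\Delta)\ne\emptyset$ and

$$
v_h(2\Delta)\le\widehat v(3\Delta)+L_0\Delta/2\le v_h(0)+(3G+L_0/2)\Delta .
$$

Since $\tau+\varepsilon\le2\Delta$, Theorem 3.3 applies to $MIP_h(\tau)$ and gives the pointwise estimate. As $v_h(\cdot)$ is nondecreasing,

$$
\int_0^\Delta\big(v_h(\tau+\varepsilon)-v_h(\tau)\big)d\tau=\int_\Delta^{\Delta+\varepsilon}v_h(\tau)\,d\tau-\int_0^\varepsilon v_h(\tau)\,d\tau\le\varepsilon\big(v_h(2\Delta)-v_h(0)\big).
$$

So the mean of $E_h$ is at most $(3G+\frac52L_0)\varepsilon$.

For a), project an optimal point of the relaxation onto $\widehat M(3\Delta)$. It moves by at most $3\Delta\gamma\max_{i\in I}L_i$. For b), move it towards $(\bar x,\bar y)$ by the fraction $3\Delta/\bar\tau$ and use convexity. $\square$

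One may also run the methods of [15] and keep the best point. Then their bounds remain valid for every single right-hand side to which they apply. The next example shows that averaging alone does not improve the rate of FRA-ROR.

**Example 3.6** Let $f=y_1+2y_2$, $g_1=-y_1-y_2$, $L_1=2$ and $Y=[0,1]^2$, with a large integer $1/h$. For $\tau\in(h/4,h/2)$ we have $v_h(\tau)=h$. FRA-ROR rounds $(2\tau+h,0)$ to $(2h,0)$ and has error $h$. Its mean error over $[0,\Delta]$ is thus at least $h/(4\sqrt2)$.

## 4 Lower bounds

We now show that the main restrictions in Theorems 3.3 and 3.5 are inherent. All instances below have $n=0$, rational convex quadratic or linear data, and satisfy Assumption 1.1 with $\beta=1$.

**Theorem 4.1** *Fix $c\ge1$ and $\alpha>0$. Unless P = NP, there is no method*

*a) with margin $cm^ch^2$ and polynomial running time, for $p=3$ and $Y=\mathbb R^m$;*

*b) with margin $cm^ch^{1+\alpha}$ and polynomial running time, for $p=2$ and arbitrary $Y$;*

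*c) with margin $cm^ch^{1+\alpha}$ and running time polynomial in the input length and $1/h$, for variable $p$ and $Y=\mathbb R^m$;*

*d) which always finds a feasible point with $\check v_h-v_h\le cm^ch^{1+\alpha}$ in time polynomial in the input length and $1/h$, for feasible instances with $p=1$, $Y=\mathbb R^m$ and $L_0,L_1,\Omega,G=O(m)$.*

*Moreover, under the exponential time hypothesis there is a constant $c_0>0$, independent of $c$ and $p$, with the following property. For no odd $p\ge3$ is there a method for $Y=\mathbb R^m$ which, given $\delta$, has margin $c(m/\delta)^ch^{2-\delta}$ and running time $2^{c_0p/\delta}$ times a polynomial.*

*Proof* We use the problem of deciding whether $Az=e$ has a solution $z\in\{0,1\}^\ell$, where $A\in\{0,1\}^{\ell\times\ell}$ has at most three ones per row. It is NP-complete [22]. The standard reduction from 3-SAT has linear size, so by [11] the exponential time hypothesis excludes time $O(2^{c_1\ell})$ for some $c_1>0$. For integer $z$, the value $\|z-e/2\|^2$ equals $\ell/4$ if $z$ is binary, and is at least $\ell/4+2$ otherwise. Except in d) we take $f=0$.

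*Part a) and the last assertion.* Let $K\ge100\ell$ be an integer. Use $m=2\ell$ variables $(z,z')$ and the constraint

$$
\varphi_1:=\tfrac12\Big(\|z-e/2\|^2+\|z'-Ke/2\|^2-(1+K^2)(\ell/4+1)\Big)\le0 .
$$

It bounds all variables by $3K\ell$ in modulus. Hence the $2\ell$ entries of $Az-e$ and $z'-Kz$ have modulus less than $K^3$. Divide these entries into $(p-1)/2$ groups of size at most $\nu:=\lceil4\ell/(p-1)\rceil$. For each group form the sum $\Sigma$ with weights $1,K^3,K^6,\dots$, and impose the two constraints $K^2(\pm\Sigma-\frac12)\le0$. This defines $\varphi_2,\dots,\varphi_p$.

At a feasible integer point every $\Sigma$ vanishes. Successive reduction modulo $K^3$ gives $Az=e$ and $z'=Kz$, and then $\varphi_1\le0$ forces $z$ to be binary. Conversely, a binary solution yields a point with all $\varphi_i\le-K^2/2$.

On the relaxed feasible set all gradients have length at most $K^{4\nu}$. Put $h:=K^{-4\nu}$ and $g_i(y):=h^2\varphi_i(y/h)$. Then Assumption 1.1 holds with $L_i=\beta=1$. The set $M_h$ is empty for unsolvable instances, and $M_h(K^2h^2/2)$ is nonempty for solvable ones.

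With $\delta:=1/(4\nu)$ we have $K^2h^2/2=(K/2)h^{2-\delta}$. Choose $K$ polynomial in $\ell$ with $K/2\ge c(m/\delta)^c$. The input length is then polynomial in $\ell$, and a method with either of the two margins decides the instance. This proves a). As $p/\delta\le24\ell+4p$, the last assertion follows for any positive $c_0<c_1/24$.

*Part b).* For a subset sum instance $a^\top z=b$, take $Y=[0,h]^m$, $g_{1,2}=\pm(a^\top y-hb)-h/2$ and $L_i=\|a\|_1$. The feasible points correspond to the solutions, and they lie in $M_h(h/(2\|a\|_1))$. Choose $h$ of polynomial encoding length with $cm^ch^\alpha\le1/(2\|a\|_1)$.

*Part c).* Use the linear constraints $-\frac h2e\le Ay-he\le\frac h2e$ and $-\frac h2e\le y\le\frac{3h}2e$, with $L_i=2$. The feasible points correspond to the binary solutions, and they lie in $M_h(h/4)$. A polynomially large $1/h$ gives $cm^ch^\alpha\le1/4$.

*Part d).* Let $1/h\ge2\ell$ be an integer, and minimize $y_0$ subject to

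$$
\tfrac12y_0^2-y_0+\|y-he/2\|^2+\|Ay-he\|^2-h^2(\ell/4+1/2)\le0 .
$$

At mesh points $y=hz$, the sum of the last three terms is at least $-h^2/2$, and it is nonpositive exactly if $z$ is a binary solution. Thus $v_h=0$ for solvable instances and $v_h\ge h$ otherwise.

The relaxed feasible set lies in a ball of constant radius, and the Hessian has norm $O(\ell)$. At the mesh point $(y_0,y)=(1,0)$ the constraint value is at most $-1/4$. So for small $h$ the constants are $O(m)$, with $G$ taken from Theorem 3.5b). For polynomially large $1/h$ the claimed error is less than $h$, and the output decides the instance. $\square$

Replacing the constraints in c) by their maximum shows that, without smoothness, a superlinear margin is hard to achieve even for $p=1$. The last assertion of Theorem 4.1 shows that the factor $2^{O(r\log r)}$ in Theorem 3.3a) is optimal up to the logarithm in the exponent, under the exponential time hypothesis.

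## 5 Conclusions

For bounded smooth convex problems with a fixed number of functional constraints, the margin of feasible rounding can be lowered from order $h$ to order $h^{2-\delta}$, with constants and running time polynomial in the number of variables. Under a global error bound or Slater's condition, the same rate holds for the mean deviation from the optimal value. Box constraints on the discrete variables make the running time pseudo-polynomial, which is unavoidable unless P = NP. Without them, and under the same hypothesis, 2 is the supremum of the margin exponents attainable in polynomial time, and it is not attained.

Our numerical constants are large, and we make no claim about practical performance. The optimality of the exponent is proved for the margin, and we leave the corresponding question for the mean error open. It is also open whether the factor $m^5$ for box constraints can be reduced to $m$.
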